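# Limits of Kernel Invariance in Rectified MLPs with Quantized Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

A wide (Leaky) ReLU layer with IID centered weights has nearly the same equivalent kernel as a Gaussian layer, provided its inputs are spread over many coordinates. We determine how accurate this invariance can be when each neuron uses at most $q$ distinct weight values. For evenly spread inputs in dimension $m$, at angles bounded away from $0$ and $\pi$, the smallest possible worst-case error has exact order $m^{-(q-1)}$. The lower bound allows arbitrary dependence between the weights and a different codebook in every neuron. The matching construction uses asymmetric quadrature nodes whose spacings have badly approximable ratios. We also find the exact optimal orders for three restricted classes: $m^{-(q-3/2)}$ for a fixed IID law with $q\ge3$, $m^{-\lfloor q/2\rfloor}$ for symmetric codebooks, and $m^{-1}$ for uniform grids. If nearly parallel inputs are allowed, the optimal order is $m^{-3/2}$ for every $q\geq3$.

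## 1. Introduction

An infinitely wide random layer is summarized by its equivalent kernel (Neal, 1994). For Gaussian weights and ReLU activations this is the Arc-Cosine Kernel (Cho & Saul, 2009). Tsuchida et al. (2018) showed that rotationally-invariant weights give the same kernel exactly. They also showed that centered IID weights with a finite third moment give it in the limit, along inputs at a fixed angle with $\|x\|_\infty/\|x\|=o(m^{-1/4})$. They gave no rate for the kernel.

These two results leave a wide gap. A quantized weight vector cannot be rotationally invariant, but its values, their probabilities and their dependence can all be chosen. How close to exact invariance can such a choice come?

We answer this up to constant factors. Each additional weight value improves the best error by exactly one power of $m$. The natural candidate, the Gauss–Hermite law, matches the most Gaussian moments but achieves at most about half of the optimal exponent. The fixed angle in the hypothesis of Tsuchida et al. also matters: without it, values beyond the third do not improve the order.

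## 2. Preliminaries

Fix $a\in[0,1)$ and write the LReLU as $\sigma(u)=\alpha u+\beta|u|$, where $\alpha=(1+a)/2$ and $\beta=(1-a)/2$. For a random $W\in\mathbb R^m$ with $\mathbb E\|W\|^2<\infty$, the equivalent kernel is
$$k_W(x,y)=\mathbb E\,\sigma(W\cdot x)\sigma(W\cdot y).$$
A finite layer is the case where $W$ is a uniformly chosen row of the weight matrix. Let $G$ be a standard Gaussian vector, $N$ a standard Gaussian scalar, and $\mathrm{He}_n$ the monic Hermite polynomials for $N$. For inputs at angle $\theta$, the Arc-Cosine formula gives
$$\mathbb E|G\cdot x||G\cdot y|=\tfrac2\pi\|x\|\|y\|\big(\sin\theta+(\tfrac\pi2-\theta)\cos\theta\big).\tag{1}$$

Call $x\neq0$ *$\tau$-flat* if $\|x\|_\infty\le\tau\|x\|$. Fix $\vartheta\in(0,\pi/2)$ and define
$$\Delta_\tau(W)=\sup\frac{|k_W(x,y)-k_G(x,y)|}{\|x\|\|y\|},$$
where the supremum is over $\tau$-flat $x,y$ with $\theta\in[\vartheta,\pi-\vartheta]$. Let $\Delta^{\rm all}_\tau(W)$ be the same supremum with no restriction on $\theta$.

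We say $W$ has *$q$ levels* if, almost surely, its coordinates lie in a set of at most $q$ numbers. This set, the *codebook*, may be random.

All results are stated for
$$3/\sqrt m\le\tau\le\tau_0 .$$
The positive constants $c,C,\tau_0$ may depend on $a$, $\vartheta$, the integer parameters of the statement, and any scalar law it fixes. They never depend on $m$, $\tau$ or the inputs. The rates in the abstract correspond to $\tau=3/\sqrt m$.

Two observations will be used repeatedly. First, it suffices to prove lower bounds for $\tau=3/\sqrt m$ and large $m$, since one can restrict to inputs supported on $\lceil 9/\tau^2\rceil$ coordinates. Second, with $U=W\cdot x$, $V=W\cdot y$ and signs $\epsilon,\epsilon'$,
$$k_W(\epsilon x,\epsilon'y)=\epsilon\epsilon'\alpha^2\,\mathbb EUV+\epsilon\alpha\beta\,\mathbb EU|V|+\epsilon'\alpha\beta\,\mathbb E|U|V+\beta^2\,\mathbb E|U||V|.\tag{2}$$
Sign changes preserve the constraints on $x,y$. Hence each of these four expectations is within $C\Delta_\tau(W)\|x\|\|y\|$ of its Gaussian value. The same holds for $\Delta^{\rm all}_\tau$.

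Quantized random features have been studied by Tiomoko Ali et al. (2021) and Akhtiamov et al. (2025), who show that ternary or one-bit weights lose nothing in suitable high-dimensional limits. Celli (2026) and Giovagnini et al. (2026) give rates, in the hidden widths, for Gaussian approximation of networks with general weights. Our question is different: we optimize the weights and prove that nothing does better.

The closest technical work concerns the CLT for discrete laws. Angst & Poly (2017) prove Edgeworth expansions under a weak Cramér condition. Bobkov (2017) relates such conditions to Diophantine approximation. For certain four-point laws he places the Kolmogorov error between $c/m$, which comes from an atom, and $C\sqrt{\log m}/m$. Dolgopyat & Fernando (2023) show that, for typical laws with $d+1$ atoms, the Edgeworth expansion breaks down at scale $m^{-d/2}$.

Those results treat one sum of independent variables with given laws. We take from them the link between arithmetic and smoothing. The new elements here are lower bounds without independence, codebooks that meet the moment and arithmetic requirements together, and two-input upper bounds with no logarithmic loss.

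We need one result from number theory. A point $b\in\mathbb R^n$ is *badly approximable* if, for some $c>0$, $\max_j\operatorname{dist}(lb_j,\mathbb Z)\ge cl^{-1/n}$ for all integers $l\ge1$.

**Beresnevich's theorem** (2015, a case of Theorem 1). *Let $f$ be an analytic map from an open ball in $\mathbb R^k$ to $\mathbb R^n$, where $1\le k\le n$. If $1,f_1,\dots,f_n$ are linearly independent over $\mathbb R$, then $f(t)$ is badly approximable for a set of $t$ of Hausdorff dimension $k$.*

## 3. Equivalent Kernels for Quantized Hidden Layers

For a scalar random variable $\xi$, let $\boldsymbol\xi\in\mathbb R^m$ consist of IID copies of $\xi$. Let $\varepsilon$ be a single independent uniform sign. If $\xi$ has $q$ atoms, then both $\boldsymbol\xi$ and $\varepsilon\boldsymbol\xi$ have $q$ levels.

### 3.1. Kernels for Arbitrary Codebooks

**Theorem 1.** *Let $q\ge2$. Every $W$ with $q$ levels satisfies*
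$$\Delta_\tau(W)\ge c\,\tau^{2q-2}.$$
*Conversely, there is a random variable $\xi$ with $q$ atoms, whose law depends only on $q$, such that*
$$\Delta_\tau(\varepsilon\boldsymbol\xi)\le C\tau^{2q-2}.$$

*Proof.* We use three propositions. Say that $w\in\mathbb R^m$ has *rank $d$ and height $H$* if $w_i=b_0+n_i\cdot b$ for some $b_0\in\mathbb R$, $b\in\mathbb R^d$ and $n_1,\dots,n_m\in\{-H,\dots,H\}^d$.

**Proposition 2.** *If $W$ almost surely has rank $d$ and height $H$, then $\Delta_\tau(W)\ge c\tau^{2d}$.*

Appendix A contains the proof. It starts from the observation of Tsuchida et al. (2018) that the second derivative of the kernel measures the mass of the weights on a hyperplane. We find a flat input whose orthogonal hyperplane carries weighted mass at least $c\tau^d$. This puts a corner in $k_W$ that the smooth function $k_G$ cannot follow.

For the upper bound we use the following condition, with integers $r\ge4$ and $d\ge1$.

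**Hypothesis 3 $(r,d)$.** *The variable $\xi$ has finite support, and $\mathbb E\xi^j=\mathbb EN^j$ for $0\le j<r$. If $d\ge2$, there are nonzero differences $g_1,\dots,g_d$ of its atoms such that $(g_2/g_1,\dots,g_d/g_1)$ is badly approximable.*

**Proposition 4.** *Under Hypothesis 3,*

1. $\Delta_\tau(\boldsymbol\xi)\le C(\tau^{r-2}+\tau^{2d})$;
2. $\Delta_\tau(\varepsilon\boldsymbol\xi)\le C(\tau^{r-1}+\tau^{2d})$ *if $r$ is odd;*
3. $\Delta^{\rm all}_\tau(\boldsymbol\xi)\le C(\tau^{r-2}+\tau^{2d}+\tau^3)$.

**Proposition 5.** *For every $q\ge3$, some law with $q$ atoms satisfies Hypothesis 3 with $(r,d)=(2q-1,q-1)$. For every $\ell\ge1$, some symmetric law with $2\ell$ atoms satisfies it with $(r,d)=(2\ell+2,\ell)$.*

These are proved in Appendices B and C.

A vector with at most $q$ values has rank $q-1$ and height $1$: take one value as $b_0$, and the differences of the others from it as $b$. Proposition 2 therefore gives the lower bound. For $q\ge3$, the upper bound follows from Propositions 5 and 4(2). For $q=2$, take $\xi$ uniform on $\{\pm1\}$ and apply Proposition 4(1) with $(r,d)=(4,1)$. ∎

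### 3.2. Kernels for Restricted Codebooks

**Corollary 6.** *Let $q\ge2$. Among weights with $q$ levels whose codebooks are closed under negation, the infimum of $\Delta_\tau$ has exact order $\tau^{2\lfloor q/2\rfloor}$. Among those whose codebooks are $q$-term arithmetic progressions, it has exact order $\tau^2$.*

*Proof.* A symmetric codebook has at most $\ell=\lfloor q/2\rfloor$ positive elements, which gives rank $\ell$ and height $1$. A progression gives rank $1$ and height $q$. The lower bounds follow from Proposition 2. The upper bounds follow from Proposition 4(1), applied to the symmetric law of Proposition 5 and to uniform signs respectively. ∎

The shared sign in Theorem 1 cannot be dropped.

**Theorem 7.** *Let $q\ge3$. Every fixed $\xi$ with mean $0$, variance $1$ and at most $q$ atoms satisfies $\Delta_\tau(\boldsymbol\xi)\ge c\tau^{2q-3}$. Some such $\xi$ satisfies $\Delta_\tau(\boldsymbol\xi)\le C\tau^{2q-3}$.*

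*Proof.* The upper bound follows from Propositions 5 and 4(1). The lower bound uses one more fact, proved in Appendix D.

**Proposition 8.** *Let $\xi$ have finite support, mean $0$ and variance $1$. If $r$ is the least integer with $\mathbb E\xi^r\ne\mathbb EN^r$, then $\Delta_\tau(\boldsymbol\xi)\ge c\tau^{r-2}$.*

Let $P$ be the monic polynomial whose simple roots are the atoms of $\xi$. Since $\mathbb EP(\xi)^2=0<\mathbb EP(N)^2$, we have $r\le2\deg P\le2q$. If $r\le2q-1$, Proposition 8 suffices.

If $r=2q$, then $P$ has degree $q$ and is orthogonal under the Gaussian law to all polynomials of lower degree. Thus $P=\mathrm{He}_q$, and the codebook is symmetric. Corollary 6 gives $\Delta_\tau\ge c\tau^{2\lfloor q/2\rfloor}$, and $2\lfloor q/2\rfloor<2q-3$. ∎

### 3.3. Nearly Parallel Inputs

Two flat inputs can differ in only a few coordinates. The kernel at such a pair is sensitive to individual weights, which the CLT does not average.

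**Theorem 9.** *Among all $W$ with $q$ levels, the infimum of $\Delta^{\rm all}_\tau(W)$ has exact order $\tau^2$ if $q=2$, and exact order $\tau^3$ if $q\ge3$.*

The proof is in Appendix E.

## 4. Verification for Three Levels

For $q=3$, an optimal law can be checked by hand. Let
$$\mathbb P(\xi=2)=\frac2{19},\qquad \mathbb P\Big(\xi=\frac{-2\pm\sqrt7}3\Big)=\frac{17}{38}\pm\frac{11}{19\sqrt7}.\tag{3}$$
Direct calculation gives $\mathbb E\xi=0$ and $\mathbb E\xi^2=1$. The atoms satisfy $3\xi^3=2\xi^2+9\xi-2$, so the next three moments are $0$, $3$ and $4/3$. The ratio of the two gaps between consecutive atoms is $4/\sqrt7-1/2$. This is a quadratic irrational, hence badly approximable. Hypothesis 3 therefore holds with $(r,d)=(5,2)$.

Propositions 2, 4 and 8 give the following exact orders at $\tau=3/\sqrt m$.

| Weights | Order of $\Delta_\tau$ |
|---|---|
| IID uniform signs | $m^{-1}$ |
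| IID on $\{0,\pm\sqrt3\}$ with $\mathbb P(0)=2/3$, symmetric (Achlioptas, 2003) | $m^{-1}$ |
| IID with law (3) | $m^{-3/2}$ |
| Law (3), with one random sign per neuron | $m^{-2}$ |

The second law matches five Gaussian moments and (3) matches only four, yet (3) has the better rate.

## 5. Implications for Practical Networks

### 5.1. Composed Kernels

The accuracy in Theorem 1 is retained at every depth.

**Corollary 10.** *Give the first layer the weights $\varepsilon\boldsymbol\xi$ of Theorem 1, and compose its kernel with those of any number of infinitely wide Gaussian LReLU layers. On the input pairs defining $\Delta_\tau$, the normalized kernel is within $C\tau^{2q-2}$ of the all-Gaussian one, with $C$ independent of depth.*

*Proof.* The vector $\varepsilon\boldsymbol\xi$ is symmetric and has identity covariance. By (2),
$$k_{\varepsilon\boldsymbol\xi}(x,x)=\tfrac12(1+a^2)\|x\|^2=k_G(x,x).\tag{4}$$
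So the claim holds after one layer. Each later layer applies
$$z\mapsto z+\frac{(1-a)^2}{\pi(1+a^2)}\big(\sqrt{1-z^2}-z\arccos z\big)$$
to the normalized kernel. The derivative of this map lies in $[0,1]$. ∎

### 5.2. Initialization

By (4), the usual scale $\sqrt{2/((1+a^2)n)}$ for a layer of $n$ neurons (He et al., 2015; Tsuchida et al., 2018) preserves expected squared norms exactly for the optimal weights.

Integer formats have rank $1$, even with a separate scale and offset for each neuron. At any fixed bit width their error is therefore at least $c/m$. In high dimension, the three values in (3) beat every such format. The lower bounds of Theorems 1 and 9 and Corollary 6 apply to finite layers too, however their weights were obtained.

## 6. Conclusion

With $q$ values per neuron, kernel invariance can be improved to order $m^{-(q-1)}$ and no further. Independence, symmetry, uniform spacing and nearly parallel inputs each have a cost, whose order we have determined.

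Our constants are not uniform in $q$, and for $q\ge4$ the optimal codebook is shown to exist without being written down. Theorem 7 concerns a fixed scalar law. For IID laws that may vary with $m$, our results only place the best exponent between $q-3/2$ and $q-1$.

## A. Proof of Proposition 2

Take $\tau=3/\sqrt m$ with $m$ large. Write $\Delta=\Delta_\tau(W)$ and $A(x,y)=\mathbb E|W\cdot x||W\cdot y|$. We may assume that $\Delta$ is below a small constant.

Let $n=\lfloor m/4\rfloor$, and let $y_1,y_2$ be the normalized indicators of two disjoint blocks of $2n$ coordinates. By (1) and (2), $A(y_1,y_2)\ge2/\pi-C\Delta\ge1/2$. By Cauchy–Schwarz, one of the two vectors, say $y$, has $\mathbb E(W\cdot y)^2\ge1/2$. Label the other block $1,\dots,2n$.

Let $\eta_j,\eta_j'$ be independent uniform bits, independent of $W$, and set
$$X=\sum_{j=1}^n(\eta_j-\eta_j')(e_{2j-1}-e_{2j}).$$
Fix $w$ of rank $d$ and height $H$. Then $w\cdot X=(S-S')\cdot b$, where $S=\sum_j\eta_j(n_{2j-1}-n_{2j})\in\mathbb Z^d$ and $S'$ is an independent copy.

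Each coordinate of $S$ has variance at most $nH^2$. By Chebyshev's inequality, with probability at least $1/2$ the vector $S$ lies in a fixed cube containing at most $(2H\sqrt{2dn}+1)^d$ integer points. Cauchy–Schwarz then gives $\mathbb P(S=S')\ge cm^{-d/2}$. Also $\mathbb P(\|X\|^2<m/5)\le e^{-cm}$. Hence, uniformly in $w$,
$$\mathbb P\big(w\cdot X=0,\ \|X\|^2\ge m/5\big)\ge p:=c'm^{-d/2}.$$
Multiply by $(w\cdot y)^2$ and average over $W$. By Fubini's theorem, some realization $x=X/\|X\|$ satisfies $\|x\|_\infty\le\sqrt{5/m}$ and
$$\mathbb E\big[(W\cdot y)^2\mathbf 1_{\{W\cdot x=0\}}\big]\ge p/2.$$

Put $t=p/4$. Since $x$ and $y$ have disjoint supports, the vectors $x$ and $x\pm ty$ are $\tau$-flat. Their angles with $y$ lie in $[\vartheta,\pi-\vartheta]$ for large $m$. The inequality $|u+tv|+|u-tv|-2|u|\ge2t|v|\mathbf 1_{\{u=0\}}$ yields
$$A(x+ty,y)+A(x-ty,y)-2A(x,y)\ge tp=p^2/4.$$
For Gaussian weights, (1) shows that the left side is $\frac4\pi t\arctan t\le p^2/8$. By (2), $C\Delta\ge p^2/8$, so $\Delta\ge cm^{-d}$. ∎

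## B. Proof of Proposition 4

Let $x,y$ be $\tau$-flat unit vectors, and let $\varphi$ be the characteristic function of $\xi$. Set
$$v=sx+ty,\qquad\psi(s,t)=\prod_i\varphi(v_i),\qquad\gamma(s,t)=e^{-\|v\|^2/2},\qquad D=\psi-\gamma .$$
For the weights $\varepsilon\boldsymbol\xi$, replace $D$ by $\operatorname{Re}D$. Write $F^*=\max_{0\le j,l\le2}|\partial_s^j\partial_t^lF|$ and $\omega_i=\max(|x_i|,|y_i|)$. Then $\omega_i\le\tau$ and $\sum\omega_i^2\le2$.

**Fourier representation.** The functional
$$Lf=-\mathrm i\alpha f'(0)+\frac\beta\pi\int_0^\infty\frac{2f(0)-f(s)-f(-s)}{s^2}\,ds$$
sends $s\mapsto e^{\mathrm isu}$ to $\sigma(u)$. By Fubini's theorem, the kernel error equals $L_sL_tD$.

Taylor's formula gives $Lf=\sum_{j=0}^2\int f^{(j)}d\lambda_j-\frac\beta\pi\int_{|s|>1}f(s)s^{-2}ds$, where the $\lambda_j$ are fixed finite complex measures on $[-1,1]$. The error is therefore at most $C(J_0+J_1+J_1'+J_2)$, where
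$$J_0=\sup_{|s|,|t|\le1}D^*,\qquad J_1=\sup_{|s|\le1}\int_{|t|>1}D^*\frac{dt}{t^2},\qquad J_2=\iint_{|s|,|t|>1}|D|\frac{ds\,dt}{s^2t^2},$$
and $J_1'$ is $J_1$ with $s,t$ exchanged. By symmetry, it suffices to treat $J_0$, $J_1$, and the part of $J_2$ with $|s|\le|t|$.

**Low frequencies.** The function $h(u)=\log\varphi(u)+u^2/2$ is analytic near $0$ and vanishes there to order at least $r$. Choose $\delta\in(0,1]$ so that $h$ is analytic and $|h(u)|\le u^2/4$ on $[-2\delta,2\delta]$. Take $\tau_0<\delta$.

Suppose $|s|,|t|\le\delta/\tau$, and put $\rho=1+|s|+|t|$. Then $D=\gamma(e^R-1)$, where $R=\sum h(v_i)$ satisfies $|R|\le\|v\|^2/4$. A derivative of $R$ of order $0\le j\le4$ is bounded by
$$C\sum_i\omega_i^j(\rho\omega_i)^{r-j}\le C\rho^r\tau^{r-2}.$$
Consequently
$$D^*\le C\tau^{r-2}\rho^Ce^{-\|v\|^2/4}.\tag{5}$$

If $r$ is odd, the even function $\operatorname{Re}h$ vanishes to order at least $r+1$. Also $(e^R-1-R)^*\le C\tau^{2r-4}\rho^Ce^{|R|}$, and $2r-4\ge r-1$. So $\operatorname{Re}D$ satisfies (5) with $\tau^{r-1}$ in place of $\tau^{r-2}$.

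We have $\rho\le C(1+\|v\|)$ if $\theta\in[\vartheta,\pi-\vartheta]$, and also at every angle if $|s|\le1$. In these cases the low frequencies contribute $O(\tau^{r-2})$, or $O(\tau^{r-1})$ in part 2.

For part 3 we must still treat $J_2$ at an arbitrary angle. Lowering $r$ if necessary, assume $r\in\{4,5\}$. Write $v=Ay+sz$, where $z=x-y\cos\theta$ and $A=t+s\cos\theta$. With $B=s\sin\theta$, we have $\|v\|^2=A^2+B^2$ and $\|z\|_\infty\le2\tau$. Thus
$$|D|\le Ce^{-\|v\|^2/4}\sum_i|v_i|^r\le C\tau^{r-2}\big(|A|^r+|s|^{r-2}B^2\big)e^{-(A^2+B^2)/4}.$$
Use $t^{-2}\le s^{-2}$ and integrate in $t$ first. The contribution is at most
$$C\tau^{r-2}\Big(1+\int_{|s|>1}B^2e^{-B^2/4}\frac{ds}{|s|}\Big)\le C\tau^{r-2}.$$
The last step uses $ds/s=dB/B$; if $\sin\theta=0$, the integral vanishes.

**A bound at all frequencies.** With $\xi'$ an independent copy of $\xi$, define
$$Q(v)=\sum_i\big(1-|\varphi(v_i)|^2\big)=2\,\mathbb E\sum_i\sin^2\frac{v_i(\xi-\xi')}2 .$$
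Then $\sqrt Q$ is even and subadditive, and $Q(v)\le\|v\|^2$. Since $\mathbb E\xi=0$,
$$|\varphi'(u)|=\big|\mathbb E\,\xi(e^{\mathrm iu\xi}-\varphi(u))\big|\le(1-|\varphi(u)|^2)^{1/2}.$$

Expand a derivative of $\psi$ of order at most four by the product rule. After summing over its index, a factor differentiated once contributes at most $\sum\omega_i|\varphi'(v_i)|\le\sqrt{2Q}$. A factor differentiated more often contributes at most $C\sum\omega_i^2\le C$. The undifferentiated factors have product at most $e^{-(Q-4)/2}$ in modulus. Together with $\gamma^*\le C(1+\|v\|)^4\gamma$, this gives
$$D^*\le Ce^{-Q(v)/4}.\tag{6}$$

**The arithmetic condition.** If $d\ge2$, then
$$1-|\varphi(u)|^2\ge c\min\big(u^2,|u|^{-2/(d-1)}\big).\tag{7}$$
The argument is that of Bobkov (2017, Lemma 6.1). Let $\kappa=\max_j\operatorname{dist}(ug_j/2\pi,\mathbb Z)$, so that the left side is at least $c\kappa^2$. Let $l$ be an integer nearest to $ug_1/2\pi$. If $l=0$, then $\kappa\ge c|u|$. Otherwise $1\le|l|\le C|u|$ and $\operatorname{dist}(lg_j/g_1,\mathbb Z)\le C\kappa$ for all $j$. Hypothesis 3 then gives $\kappa\ge c|u|^{-1/(d-1)}$.

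**Integrals along rays.** We bound sublevel sets by exhibiting gaps in them, an idea from Littlewood–Offord theory (Rudelson & Vershynin, 2008). Let $z$ be any vector with $\|z\|\ge\min(1/2,\sin\vartheta)$ and $\|z\|_\infty\le2\tau$. For $M\ge1$, we claim that $Q(tz)\le4M$ implies
$$\begin{cases}|t|\le C\sqrt M&\text{if }|t|<\delta/\tau,\\ |t|\ge L_M:=c\,\tau^{-d}M^{-(d-1)/2}&\text{if }|t|\ge\delta/\tau.\end{cases}\tag{8}$$
In the first case, $|\varphi(u)|^2\le e^{-u^2/2}$ on $[-2\delta,2\delta]$ gives $Q(tz)\ge ct^2$. The second case is immediate for $d=1$. For $d\ge2$ it follows from (7), which gives
$$Q(tz)\ge ct^2(\tau|t|)^{-2d/(d-1)}=c(\tau^d|t|)^{-2/(d-1)}.$$

For $T\ge\delta/\tau$, let $E_M=\{t:T\le|t|\le2T,\ Q(tz)\le M\}$. By subadditivity and (8), any two points of $E_M$ are either at most $C\sqrt M$ apart or at least $L_M$ apart. So $|E_M|\le C\sqrt M(1+T/L_M)$. Moreover, $E_M$ is empty unless $2T\ge L_M$. Therefore $|E_M|\le C\sqrt M(T/L_M)^j$ for both $j=1$ and $j=3$. Summing over integers $M\geq1$ with weights $e^{-(M-1)/8}$ gives
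$$\int_{T\le|t|\le2T}e^{-Q(tz)/8}dt\le I(T):=C\min\big(T\tau^d,(T\tau^d)^3\big).\tag{9}$$
Over the dyadic values $T=2^k\delta/\tau$, $k\ge0$, we have
$$\sum_T\frac{I(T)}{T^2}=C\tau^{2d}\sum_T\min\Big(\frac1{T\tau^d},T\tau^d\Big)\le C\tau^{2d}.\tag{10}$$

**High frequencies.** It remains to treat $|t|>\delta/\tau$. In $J_1$ we have $|s|\le1$, so $Q(ty)\le2Q(v)+2$. By (6), (9) and (10), the contribution is $O(\tau^{2d})$.

In $J_2$, substitute $s=\eta t$. Then $v=t(y+\eta x)$, and the measure becomes $\eta^{-2}|t|^{-3}d\eta\,dt$. On $T\le|t|\le2T$ we have $1/(2T)\le|\eta|\le1$, and $\eta^{-2}$ has integral at most $4T$ over this range. The vector $z=y+\eta x$ is allowed in (9) if $\theta\in[\vartheta,\pi-\vartheta]$, and at every angle if $|\eta|\le1/2$. These regions contribute at most $C\sum_TI(T)/T^2\le C\tau^{2d}$. This proves parts 1 and 2.

For part 3, the region left over lies in $\{|s|\ge\delta/(2\tau),\ |t|\ge\delta/\tau\}$. Fix $s$. By subadditivity and the first case of (8) with $z=y$, the set $\{t:Q(sx+ty)\le M\}$ meets each interval of length $\delta/\tau$ in measure at most $C\sqrt M$. So $e^{-Q/4}$ has integral $O(1)$ on each such interval, and
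$$\int_{|t|\ge\delta/\tau}e^{-Q(sx+ty)/4}\,t^{-2}dt\le C\tau^2 .$$
Integrating against $s^{-2}ds$ over $|s|\ge\delta/(2\tau)$ gives $O(\tau^3)$. ∎

## C. Proof of Proposition 5

**Asymmetric laws.** We use the classical quadrature at the zeros of a quasi-orthogonal polynomial (Shohat, 1937). For small real $t$, the polynomial $P_t=\mathrm{He}_q-t\,\mathrm{He}_{q-1}$ has distinct real zeros $x_1(t),\dots,x_q(t)$, analytic in $t$. Let $\Lambda_j$ be the Lagrange polynomials at these zeros, and put $p_j=\mathbb E\Lambda_j(N)$.

The polynomial $P_t$ is orthogonal to all polynomials of degree at most $q-2$. Division by $P_t$ therefore shows that $\sum p_jf(x_j)=\mathbb Ef(N)$ whenever $\deg f\le2q-2$. Taking $f=1$ and $f=\Lambda_j^2$ shows that the $p_j$ are positive and sum to one. For every small $t$, this gives the moment condition with $r=2q-1$.

To choose $t$, we show that the functions $x_j(t)$ are linearly independent. At a zero $x$ of $P_t$, the Hermite recurrences give $P_t'(x)=(q-tx+t^2)\mathrm{He}_{q-1}(x)$. Since $\mathrm{He}_{q-1}(x)\ne0$ there, implicit differentiation shows that every $x_j$ solves
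$$(q-tx+t^2)\frac{dx}{dt}=1.$$
Write the solution starting at $z$ as $z+\sum_{n\ge1}A_n(z)t^n$. Then $A_1=1/q$, and for $n\ge2$,
$$qnA_n=(n-1)zA_{n-1}+\sum_{\substack{k+l=n-1\\k,l\ge1}}lA_kA_l-(n-2)A_{n-2},$$
where the last term is absent for $n=2$. By induction, $A_n$ is a polynomial of degree exactly $n-1$.

Suppose $\sum c_jx_j(t)\equiv0$. Then $\sum_jc_jA_n(x_j(0))=0$ for $n=1,\dots,q$. These $A_n$ span the polynomials of degree below $q$, and the points $x_j(0)$ are distinct. Hence every $c_j$ is zero.

It follows that the differences $g_j=x_j-x_q$, $1\le j\le q-1$, are linearly independent. So are $1,g_2/g_1,\dots,g_{q-1}/g_1$. Beresnevich's theorem supplies a small $t$ for which these ratios form a badly approximable point. This gives $d=q-1$.

**Symmetric laws.** For $\ell=1$, take uniform signs. For $\ell\ge2$ and $z\in\mathbb R^\ell$, put $P_z(x)=\prod_j(x^2-z_j^2)$ and $g(z)=\mathbb EP_z(N)$. Let $z^*$ list the positive zeros of $\mathrm{He}_{2\ell}$. For $0<\lambda<1$,
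$$g(\lambda z^*)=\lambda^{2\ell}\,\mathbb E\,\mathrm{He}_{2\ell}(N/\lambda)=(2\ell-1)!!\,(1-\lambda^2)^\ell>0 .$$
The open set $\{g<0\}$ has $z^*$ in its closure, as one sees from the positive zeros of $\mathrm{He}_{2\ell}-\epsilon$ for small $\epsilon>0$. Badly approximable points are dense, by Beresnevich's theorem for the identity map.

Fix $\lambda_0<1$ close to $1$. We can now choose $z$ close to $z^*$ such that $(z_2/z_1,\dots,z_\ell/z_1)$ is badly approximable and $g(z)<0<g(\lambda_0z)$. Then $g(\lambda z)=0$ for some $\lambda\in(\lambda_0,1)$.

The interpolatory quadrature weights at the nodes $\pm\lambda z_j$ are symmetric. They are positive because they are close to the Gauss–Hermite weights. The rule is exact for degrees below $2\ell$, for $P_{\lambda z}$, and for odd polynomials. It is therefore exact through degree $2\ell+1$, so we may take $r=2\ell+2$. The differences $g_j=2\lambda z_j$ give $d=\ell$. ∎

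## D. Proof of Proposition 8

Take $\tau=3/\sqrt m$ with $m$ large, $n=\lfloor m/2\rfloor$ and $\Delta=\Delta_\tau(\boldsymbol\xi)$. Given $Y_1,\dots,Y_n\in[1,2]$, let $y=n^{-1/2}(Y_1,\dots,Y_n,0,\dots,0)$. Let $y'$ be its copy on the next $n$ coordinates. Put $V=\boldsymbol\xi\cdot y$ and $x=y'+ty$, where $t=\min(1,\cot\vartheta)$.

Both $(y',y)$ and $(x,y)$ are allowed in the definition of $\Delta$. By independence,
$$\mathbb E|\boldsymbol\xi\cdot y'||V|=(\mathbb E|V|)^2,\qquad\mathbb E(\boldsymbol\xi\cdot x)|V|=t\,\mathbb EV|V|.$$
Since $\mathbb E|G\cdot y|\ge\sqrt{2/\pi}$, (2) gives
$$\big|\mathbb E|V|-\mathbb E|G\cdot y|\big|\le C\Delta,\qquad\big|\mathbb EV|V|\big|\le C\Delta.\tag{11}$$
These bounds persist after averaging over IID uniform $Y_i\in[1,2]$, which we now do.

Let $f$ and $g$ be the characteristic functions of $Y_1\xi$ and $Y_1N$. Put $D_n(s)=f(s/\sqrt n)^n-g(s/\sqrt n)^n$. We have $f(u)-g(u)=\mu(\mathrm iu)^r+O(|u|^{r+1})$ for a real $\mu\ne0$, and $\mathbb EY_1^2=7/3$. Hence
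$$n^{(r-2)/2}D_n(s)\to\mu(\mathrm is)^re^{-7s^2/6}.$$
For a small fixed $\delta$ and $|s|\le\delta\sqrt n$, the left side is bounded by $C|s|^re^{-cs^2}$. For $|s|>\delta\sqrt n$ it is uniformly exponentially small in $n$, because both laws have a nonzero absolutely continuous part.

The identities $|v|=\frac2\pi\int_0^\infty(1-\cos sv)s^{-2}ds$ and $v|v|=\frac4\pi\int_0^\infty(sv-\sin sv)s^{-3}ds$ give
$$\mathbb E|V|-\mathbb E|G\cdot y|=-\frac2\pi\int_0^\infty\frac{\operatorname{Re}D_n}{s^2}ds,\qquad\mathbb EV|V|=-\frac4\pi\int_0^\infty\frac{\operatorname{Im}D_n}{s^3}ds .$$
Multiply by $n^{(r-2)/2}$ and apply dominated convergence, noting that $r\ge3$. The first expression has a nonzero limit if $r$ is even, and the second if $r$ is odd. By (11), $\Delta\ge cn^{-(r-2)/2}$. ∎

## E. Proof of Theorem 9

The upper bounds follow from Proposition 4(3), applied to uniform signs and to the law (3). The lower bound for $q=2$ follows from Theorem 1.

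For the remaining bound, take $\tau=3/\sqrt m$. Suppose that, along a sequence $m\to\infty$, there are $q$-level vectors $W$ with $\Delta^{\rm all}_\tau(W)=o(m^{-3/2})$. We derive a contradiction.

**Perturbing a few coordinates.** Define
$$\Psi_W(x,z)=\mathbb E\big((W\cdot z)^2-(W\cdot x)^2\big)_+ .$$
With $U=W\cdot(x+z)$ and $V=W\cdot(x-z)$, this equals $\frac12(\mathbb E|UV|-\mathbb EUV)$. If $x\pm z$ are $\tau$-flat, (2) gives
$$|\Psi_W-\Psi_G|\le C\Delta_\tau^{\rm all}(W)\|x+z\|\|x-z\|.$$
If $\theta$ is the angle between $x+z$ and $x-z$, (1) gives
$$\Psi_G=\tfrac1\pi\|x+z\|\|x-z\|(\sin\theta-\theta\cos\theta).$$

Fix a nonzero $z\in\mathbb R^{q+1}\subset\mathbb R^m$ with $\|z\|\le1/4$. Let $X$ be uniform on $[-1,1]^m$ and independent of $W$. On the event $\|X\|^2\ge m/4$, the vectors $X\pm z$ are $\tau$-flat for large $m$. Since $|X\cdot z|\le\sqrt{q+1}\,\|z\|$, their angle is $(2+o(1))\|z\|/\|X\|$, uniformly on this event.

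The complementary event has probability at most $e^{-cm}$. On it we use $\Psi_W\le\mathbb E(W\cdot z)^2\le Cm$. This follows from (2), because $z$ is the difference of the flat vectors $\mathbf 1+z$ and $\mathbf 1$. Since $\|X\|^2/m\to1/3$ in probability,
$$\sqrt m\;\mathbb E_X\Psi_W(X,z)\to\frac{8\sqrt3}{3\pi}\|z\|^3.\tag{12}$$

**Recovering third absolute moments.** For $w\ne0$, let $p_w$ be the density of $w\cdot X$. It is even and log-concave, being a marginal of the cube, and has variance $\|w\|^2/3$. With absolute constants,
$$p_w(0)e^{-C|u|/\|w\|}\le p_w(u)\le p_w(0)\qquad(|u|\le c\|w\|).\tag{13}$$
To see this, take $\|w\|=1$ and $u_0=\sup\{u:p_w(u)\ge p_w(0)/e\}$. By log-concavity, $p_w(u)$ is at least $p_w(0)e^{-|u|/u_0}$ for $|u|<u_0$, and at most that for $|u|>u_0$. The first fact gives $p_w(0)u_0\le C$. The second gives $1/3\le Cp_w(0)u_0^3\le Cu_0^2$. So $u_0\ge c$, which proves (13).

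For $z\in\mathbb R^{q+1}$, define
$$F_m(z)=\frac{\pi\sqrt m}{2\sqrt3}\,\mathbb E\big[p_W(0)|W\cdot z|^3\mathbf 1_{\{W\ne0\}}\big]=\int|w\cdot z|^3\,d\mu_m(w).$$
Here $\mu_m$ is a positive measure on $\mathbb R^{q+1}$. Since $W$ has $q$ levels, $\mu_m$ is carried by the union of the hyperplanes $\{w_i=w_j\}$, $i<j$.

Combine (12) and (13) with $\int(v^2-u^2)_+du=\frac43|v|^3$. For all small $z$, this gives
$$\|z\|^3\le\liminf F_m(z)\le\limsup F_m(z)\le e^{C\|z\|}\|z\|^3 .$$
Each $F_m$ is homogeneous of degree three. Scaling $z$ towards $0$ therefore shows that $F_m(z)\to\|z\|^3$ for every $z\in\mathbb R^{q+1}$.

**The contradiction.** Let
$$\nabla_hf=f(2h)-4f(h)+6f(0)-4f(-h)+f(-2h).$$
For $f(t)=|u+tv|^3$ we have $\nabla_hf\ge0$, since $f''$ is convex. If $u=0$, then $\nabla_hf=8h^3|v|^3$. Thus, for $i<j$,
$$8h^3\int_{\{w_i=w_j\}}|w_1|^3d\mu_m\le\nabla_h\big[t\mapsto F_m(e_i-e_j+te_1)\big].$$
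As $m\to\infty$, the right side tends to $\nabla_h[t\mapsto\|e_i-e_j+te_1\|^3]$. This is $O(h^4)$, because the function is smooth. Letting $h\to0$ shows that $\int_{\{w_i=w_j\}}|w_1|^3d\mu_m\to0$. Summing over $i<j$ gives $F_m(e_1)\to0$, whereas we showed that $F_m(e_1)\to1$. ∎
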